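# Synthesis of Gaussian Trees from Finite Ambiguity Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the synthesis scheme of Moharrer, Wei, Amariucai and Deng, random signs that the outputs of a latent Gaussian tree cannot detect replace part of a Gaussian codebook. We ask how small the codebook can be if any finite group of linear symmetries of the latent source may be used instead. Fix a nondegenerate tree observed at its leaves, its channel from the first hidden layer to the leaves, and a total variation tolerance in $(0,1)$. For block length $N$ and groups of order at most $e^{NR}$, the least number $K$ of codewords satisfies

$$\log^*K=\max\{\log^*N-\log^*R,\,0\}+O(1),$$

uniformly in $N$ and $R$. Thus a large enough constant rate brings $K$ below any prescribed iterated logarithm of $N$, yet no constant rate makes it bounded. The converse covers every finite group and every choice of codewords, and it uses the classification of finite simple groups. We also show that the codebook rate can be made zero at no cost in sum rate, which is impossible with commuting symmetries.

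## I. Introduction

Suppose that we wish to generate $N$ independent samples of a Gaussian vector whose coordinates are the leaves of a latent tree. We may store a list of sequences for the hidden nodes, select one at random, and pass it through the noisy edges to the leaves. By the work of Wyner [3], Han and Verdú [4], and Cuff [5], the list must have exponential size, with a mutual information as its exponent.

Moharrer, Wei, Amariucai and Deng [1], [2] noticed that part of this randomness needs no Gaussian codewords. The sign of a hidden node cannot be identified from the leaves, so signs can be drawn separately. This lowers the exponent of the Gaussian codebook, and they show that unbiased signs lower it most.

Over a block of $N$ samples, signs are only one of many ambiguities. Any linear map that preserves the law of the latent sequence is equally invisible at the leaves. Such maps form a group, so we may ask how much a finite group of a given order can save.

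**Example 1.** Take the star of [1], with one hidden node $Y$ and leaves $X_i=\alpha_iY+Z_i$, $i=1,2,3$. Changing the signs of a codeword $(y_1,\dots,y_N)$ costs one bit per symbol. It leaves the $N$ magnitudes fixed, and exponentially many codewords are still needed to randomize them.

Permuting the time slots leaves only the empirical distribution fixed. A bounded number of codewords then suffices, as Example 2 will show, but a random permutation costs about $\log N$ nats per symbol. Can a group with a constant cost per symbol do as well?

In this paper we show that it cannot, although it comes remarkably close. We determine the trade-off between the order of the group and the number of codewords, up to a bounded number of exponentiations.

Codebooks that are group orbits go back to Slepian [6]. The closest probabilistic results concern symmetric groups. Han and Niles-Weed [7] bound the $\chi^2$ divergence of a noisy permuted sequence from a product law, uniformly in its length. Elimelech and Huleihel [8] use a related second moment for permuted Gaussian databases. Our upper bound starts from the same kind of second moment.

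For general finite groups, Green [9] proves that every orbit on a high-dimensional sphere has small width. Babai and Pyber [10] show that a permutation group with subexponentially many orbits on subsets has large alternating composition factors. Iterated wreath products, which give our construction, are familiar from infinite permutation groups with slow orbit growth [11], [12]. To our knowledge, the trade-off below and the bound on invariants behind it (Theorem 2) are new.

## II. Problem Formulation

### A. The signal model of the first hidden layer

Fix a Gaussian tree whose observed nodes are its leaves. We assume that it is nondegenerate: it has a hidden node, and every edge correlation has modulus in $(0,1)$. Let $\mathbf Y\in\mathbb R^k$ collect the hidden nodes adjacent to a leaf. Then

$$\mathbf X=\mathbf A\mathbf Y+\mathbf Z,$$

where $\mathbf A$ has full column rank and the Gaussian noise $\mathbf Z$ is nonsingular. In canonical coordinates, $\mathbf Y$ and $\mathbf Z$ are standard Gaussian and

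$$X_i=\rho_iY_i+\sqrt{1-\rho_i^2}\,Z_i,\qquad 1\le i\le k, \tag{1}$$

with $0<\rho_{\min}\le\rho_i\le\rho_{\max}<1$. The other output coordinates are independent noise, and we discard them. Put $I_0=-\frac12\sum_i\log(1-\rho_i^2)$. This is the first-layer sum rate of [1].

For block length $N$, write $D=kN$ and let $\gamma$ be the standard Gaussian law on $\mathbb R^D$. Both the latent sequence and the desired output have law $\gamma$.

### B. Formulation of symmetric synthesis

An *ambiguity group* is a finite subgroup $G\le O(D)$. A synthesizer stores arbitrary codewords $y_1,\dots,y_K\in\mathbb R^D$. It draws an index $U$ and an element $g\in G$, independently and uniformly, and sends $gy_U$ through $N$ uses of (1). Its *error* is the total variation distance between the output law and $\gamma$.

For the star, a sign codebook that is closed under multiplication is an ambiguity group. With several hidden nodes, [1] also lets the signs change the latent law. We keep that law fixed.

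Let $K_\varepsilon(G)$ be the least $K$ for which error at most $\varepsilon$ is possible, and define

$$K_\varepsilon(N,R)=\min\{K_\varepsilon(G):\ \log|G|\le NR\}.$$

Logarithms are natural. We write $\log^{(h)}$ for the $h$-fold iterate, and $\log^*x$ for the least $h\ge0$ with $\log^{(h)}x\le1$. For a sequence $x_i\ge1$ and a fixed $C\ge1$, the following hold uniformly in $L$:

$$\begin{aligned}
x_{i+1}\le \exp(x_i^C)\ \text{for all } i\ &\Longrightarrow\ \log^*x_L\le\log^*x_0+L+O(1),\\
x_0\ge256,\ x_{i+1}\ge \exp\sqrt{x_i}\ \text{for all } i\ &\Longrightarrow\ \log^*x_L\ge\log^*x_0+L-O(1).
\end{aligned}\tag{2}$$

Indeed, in the first case $u_i=2Cx_i^C$ satisfies $u_{i+1}\le e^{u_i}$. In the second, $u_i=x_i^{1/4}$ satisfies $u_{i+1}\ge e^{u_i}$.

## III. Main Results

### A. The case with a prescribed group

A group cannot randomize its own invariants, so the codebook must do so. Let $a_j$ be the dimension of the space of homogeneous $G$-invariant polynomials of degree $j$. Molien's formula states that

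$$M_G(t):=\sum_{j\ge0}a_jt^j=\mathbb E_{g\in G}\,\frac1{\det(1-tg)},\qquad 0<t<1. \tag{3}$$

The next theorem, proved in Appendix A, compares this series with the size of the best codebook.

**Theorem 1.** *Fix the tree and $\varepsilon\in(0,1)$. There are constants $c>0$ and $t\in(0,1)$ such that, for every $N$ and every finite $G\le O(D)$,*

$$c\,M_G(t)^{1/2}\ \le\ K_\varepsilon(G)\ \le\ \left\lceil \frac{M_G(\rho_{\max}^2)}{4\varepsilon^2}\right\rceil .$$

*More generally, $K\ge c\,M_G(t)^{1/2}$ whenever some input law supported on $K$ orbits of $G$ has error at most $\varepsilon$.*

If $G$ preserves each of $b$ mutually orthogonal nonzero subspaces, the squared norms of the projections are algebraically independent invariants. Hence

$$M_G(t)\ge(1-t^2)^{-b}. \tag{4}$$

For an abelian group we may take $b\ge D/2$. Commuting ambiguities therefore always need exponentially many codewords, however the codewords are designed.

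### B. The case with a prescribed rate

**Example 2.** Let $\Gamma\le O(m)$. The wreath product $\Gamma\wr S_n$ acts on $n$ copies of $\mathbb R^m$ by applying an element of $\Gamma$ to each copy and then permuting the copies. Its invariants have a basis indexed by multisets of at most $n$ nonconstant basis invariants of $\Gamma$. Thus

$$M_{\Gamma\wr S_n}(t)\le\prod_{j\ge1}(1-t^j)^{-a_j(\Gamma)}\le\exp\frac{M_\Gamma(t)}{1-t}. \tag{5}$$

The bound does not depend on $n$. In particular, $K_\varepsilon(S_D)$ is bounded.

The permutation costs at most $(\log n)/m$ nats per coordinate, so $n\approx e^{\sqrt m}$ is almost free when $m$ is large. If we repeat the construction, each level exponentiates both the dimension and the bound (5). The rate budget can be spent at the first level, which reaches dimension $R$ with a bounded Molien series. The dimension then keeps a lead of about $\log^*R$ exponentials.

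The main step of this paper is that no finite group obtains a longer lead. Appendix B contains the proof.

**Theorem 2.** *For each $t\in(0,1)$ there is a constant $C(t)$ such that every finite $G\le O(D)$ with $\log|G|\le RD$ satisfies*

$$\log^*M_G(t)\ \ge\ \log^*D-\log^*R-C(t).$$

Appendix C combines these facts to answer our question.

**Theorem 3.** *Fix the tree and $\varepsilon\in(0,1)$. There is a constant $C$ such that, for all $N\ge1$ and $R\ge0$,*

$$\Big|\log^*K_\varepsilon(N,R)-\max\{\log^*N-\log^*R,\,0\}\Big|\le C .$$

Three consequences follow at once.

1. For every $h$ there is a constant $R$ with $K_\varepsilon(N,R)\le\log^{(h)}N$ for all large $N$.
2. For every constant $R$ there is an $h$ with $K_\varepsilon(N,R)\ge\log^{(h)}N$ for all large $N$. Since $\varepsilon<1$ is arbitrary, the error tends to $1$ whenever $K$ and $R$ both stay bounded.
3. The minimum over $R$ of $K_\varepsilon(N,R)+R$ is a tower of exponentials of height $\frac12\log^*N+O(1)$.

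## IV. Maximum Achievable Rate Region under Group Ambiguity

Call a pair $(R_Y,R_G)$ of nonnegative rates *achievable* if some sequence of synthesizers has vanishing error, $\log K\le NR_Y+o(N)$ and $\log|G|\le NR_G+o(N)$. The region of [1] has two constraints, a bound on the sum rate and a separate bound on $R_Y$. With general groups the second one disappears, as Appendix D shows.

**Theorem 4.** *For the channel (1), a pair $(R_Y,R_G)$ is achievable if and only if $R_Y+R_G\ge I_0$. The corner $(0,I_0)$ is attained by permuting time blocks of length $(1+o(1))(\log N)/I_0$.*

## V. Conclusion

Commuting ambiguities can reduce the exponent of a Gaussian codebook but cannot remove it. Block permutations remove it at no cost in sum rate. Nested permutations reduce the codebook to an iterated logarithm, and no finite group improves on them by more than a bounded number of logarithms.

Our rate is $N^{-1}\log|G|$, in analogy with the sign rate of [1]. A codeword with a large stabilizer has an orbit much smaller than $G$, and we have not determined the trade-off when only orbit sizes are charged. Also, $K$ counts orbits, so it is not a lower bound on the memory of an arbitrary sampling algorithm.

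## References

[1] A. Moharrer, S. Wei, G. T. Amariucai, and J. Deng, "Tree structured synthesis of Gaussian trees," arXiv:1701.04873, 2017.

[2] A. Moharrer, S. Wei, G. T. Amariucai, and J. Deng, "Layered synthesis of latent Gaussian trees," arXiv:1608.04484, 2016.

[3] A. D. Wyner, "The common information of two dependent random variables," *IEEE Trans. Inf. Theory*, vol. 21, 1975.

[4] T. S. Han and S. Verdú, "Approximation theory of output statistics," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[5] P. Cuff, "Distributed channel synthesis," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[6] D. Slepian, "Group codes for the Gaussian channel," *Bell Syst. Tech. J.*, vol. 47, 1968.

[7] Y. Han and J. Niles-Weed, "Approximate independence of permutation mixtures," arXiv:2408.09341, 2024.

[8] D. Elimelech and W. Huleihel, "Phase transitions in the detection of correlated databases," arXiv:2302.03380, 2023.

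[9] B. Green, "On the width of transitive sets: bounds on matrix coefficients of finite groups," arXiv:1802.01904, 2018.

[10] L. Babai and L. Pyber, "Permutation groups without exponentially many orbits on the power set," *J. Combin. Theory Ser. A*, vol. 66, 1994.

[11] P. J. Cameron, *Oligomorphic Permutation Groups*. Cambridge Univ. Press, 1990.

[12] B. Bodor, "Structures with not too fast unlabelled growth," arXiv:2507.16985, 2025.

[13] M. Brennan, G. Bresler, and W. Huleihel, "Reducibility and computational lower bounds for problems with planted sparse structure," in *Proc. COLT*, 2018.

[14] V. Landazuri and G. M. Seitz, "On the minimal degrees of projective representations of the finite Chevalley groups," *J. Algebra*, vol. 32, 1974.

[15] I. Schur, "Über die Darstellung der symmetrischen und der alternierenden Gruppe durch gebrochene lineare Substitutionen," *J. Reine Angew. Math.*, vol. 139, 1911.

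[16] R. Rasala, "On the minimal degrees of characters of $S_n$," *J. Algebra*, vol. 45, 1977.

[17] J. D. Dixon and B. Mortimer, *Permutation Groups*. Springer, 1996.

[18] M. J. Collins, "On Jordan's theorem for complex linear groups," *J. Group Theory*, vol. 10, 2007.

[19] M. J. Collins, "Bounds for finite primitive complex linear groups," *J. Algebra*, vol. 319, 2008.

[20] O. E. Dai, D. Cullina, and N. Kiyavash, "Database alignment with Gaussian features," in *Proc. AISTATS*, 2019.

## Appendix A: Proof of Theorem 1

Let $Q=\gamma\otimes\gamma$, and let $P_r$ be the law of two standard Gaussian vectors with coordinatewise correlation $r$. Put

$$\kappa_r(y,x)=\mathbb E_g\frac{dP_r}{dQ}(gy,x).$$

This function is $(G\times G)$-invariant, and $\mathbb E_{P_r}F=\mathbb E_Q[\kappa_rF]$ for every $(G\times G)$-invariant $F$.

The $j$th Hermite space is isomorphic, as an $O(D)$-module, to the homogeneous polynomials of degree $j$. Let $h_{j,1},\dots,h_{j,a_j}$ be an orthonormal basis of its invariants. Mehler's expansion gives

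$$\kappa_r=\sum_{j,l}r^j\,h_{j,l}\otimes h_{j,l},\qquad \mathbb E_Q\kappa_r^2=M_G(r^2).$$

Any $\rho_i$ in (1) can be lowered by post-processing the output with a channel that preserves $\gamma$. This cannot increase the error. We may therefore take all $\rho_i$ equal to $\rho$, with $\rho=\rho_{\max}$ for the upper bound and $\rho=\rho_{\min}$ for the lower bound.

*Upper bound.* Draw the codewords independently from $\gamma$. The output density relative to $\gamma$ is $K^{-1}\sum_u\kappa_\rho(y_u,\cdot)$. Its expected squared $L^2(\gamma)$ distance from $1$ is at most $M_G(\rho^2)/K$. Some codebook therefore has error at most $\frac12\sqrt{M_G(\rho^2)/K}$.

For the lower bound, constants depend only on $\rho$ and $\varepsilon$.

*Step 1: splitting the output.* Let $X=\rho W+\sigma Z$, where $\sigma^2=1-\rho^2$ and $W$ lies in the $u$th of $K$ orbits with probability $w_u$. Assume that the error is at most $\varepsilon$. We use the standard device of Gaussian cloning (see [13]). With an independent $Z'\sim\gamma$, put

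$$X_\pm=\frac{X\pm\sigma Z'}{\sqrt{1+\sigma^2}}.$$

The law $q$ of this pair is within $\varepsilon$ of $P_r$, where $r=\rho^2/(2-\rho^2)$.

Since $Z+Z'$ and $Z-Z'$ are independent, $X_+$ and $X_-$ are i.i.d. given $W$. The $G$-average of their conditional law depends only on the orbit of $W$. Let $f_u$ be its density relative to $\gamma$ for the $u$th orbit. For every $(G\times G)$-invariant set $B$,

$$q(B)=\int_B\sum_uw_uf_u(x)f_u(x')\,dQ .$$

Put $\theta=(1-\varepsilon)/6$, $f=\sum_uw_uf_u$ and $E=\{f\le1/\theta\}$. Then $E$ is invariant and $\gamma(E^c)\le\theta$. The indices with $w_u<\theta/K$ have total weight at most $\theta$. On $E\times E$, the other terms sum to at most $(K/\theta)f(x)f(x')\le K/\theta^3$. Hence

$$P_r(B)\le 2\theta+\varepsilon+q\big(B\cap(E\times E)\big)\le1-3\theta+K\theta^{-3}Q(B). \tag{6}$$

*Step 2: amplification.* We claim that every invariant $B$ satisfies

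$$P_{r/2}(B)\le C\,\big(K^2Q(B)\big)^{1/64}. \tag{7}$$

Write $\eta=Q(B)$. We may assume $0<\sqrt\eta\le\theta^4/K$, since otherwise (7) is trivial. For $\xi\sim Q$, define

$$\phi(z)=\Pr\big[(z+\xi)/\sqrt2\in B\big].$$

Then $\phi$ is invariant, $\mathbb E_Q\phi=\eta$, and $\mathbb E_{P_r}\phi=P_{r/2}(B)$. Let $\Phi$ be the standard normal distribution function. By the Neyman–Pearson lemma for Gaussian shifts, $\psi=\Phi^{-1}\circ\phi$ is $1$-Lipschitz.

Define $s>0$ by $\Phi(-s)=\sqrt\eta$. Markov's inequality gives $Q(\psi>-s)\le\sqrt\eta$, so (6) gives $P_r(\psi\le-s)\ge2\theta$. The covariance of $P_r$ is at most twice the identity. Gaussian isoperimetry therefore yields

$$P_r(\psi>-s/2)\le1-\Phi\Big(\Phi^{-1}(2\theta)+\frac{s}{2\sqrt2}\Big)\le Ce^{-s^2/32}.$$

Thus $P_{r/2}(B)\le\Phi(-s/2)+Ce^{-s^2/32}$. Since $e^{-s^2}\le C\sqrt\eta$, this proves (7).

*Step 3: counting invariants.* Fix $j$. Write $\kappa=\kappa_{r/2}$ and $B=\{\kappa>L\}$, so that $Q(B)\le1/L$. For $h=h_{j,l}$, Gaussian hypercontractivity gives $\|h\|_4^2\le3^j$. By the Cauchy–Schwarz inequality,

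$$(r/2)^j=\mathbb E_{P_{r/2}}[h\otimes h]\le\langle\kappa1_{B^c},h\otimes h\rangle_Q+3^jP_{r/2}(B)^{1/2}.$$

Take $L=K^2C_1^{j+1}$ with $C_1$ large. By (7), the last term is at most $\frac12(r/2)^j$. Bessel's inequality now gives

$$\tfrac14a_j(r/2)^{2j}\le\mathbb E_Q[\kappa^21_{B^c}]\le L .$$

So $a_j\le K^2C_2^{j+1}$ for some $C_2\ge1$, and $M_G(t)\le2C_2K^2$ at $t=1/(2C_2)$. ∎

## Appendix B: Proof of Theorem 2

Constants now depend only on $t$. We write $a\preceq b$ for $\log^*a\le\log^*b+O(1)$. Raising $R$ to a fixed constant changes $\log^*R$ by $O(1)$, so we assume that $R$ is sufficiently large.

We first pass from linear actions to permutation actions, and then follow a chain of blocks. As long as block sizes grow at most exponentially, the count of invariants keeps pace with them. A larger jump either creates many invariants directly or contributes a large alternating factor to $|G|$.

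### 1) Two structural lemmas

We use the following published facts.

- **(F1)** If a nonabelian finite simple group $S$ is not alternating and has a nontrivial complex projective representation of degree $d$, then $\log|S|=O(\log^2d)$. This follows from the classification and [14].
- **(F2)** Let $n$ be large. The only nontrivial irreducible representation of $A_n$ or its double cover of degree at most $n^{3/2}$ is the standard representation $\mathrm{Std}_n$, of degree $n-1$ [15], [16]. The only nontrivial transitive action of $A_n$ of degree at most $n^{3/2}$ is the natural one [17, Thm. 5.2A].
- **(F3)** For $u\ge71$, every finite subgroup of $GL_u(\mathbb C)$ has an abelian subgroup of index at most $(u+1)!$ [18].

Every finite group $H$ has a generating set of size at most $\log_2|H|$, so $\log|\mathrm{Aut}\,H|=O(\log^2|H|)$. Suppose that a nonabelian simple group $S$ has a nontrivial projective representation of degree at most $d$. Using (F1), we obtain

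$$\log|\mathrm{Aut}\,S|=O(d^{2/3}\log d)\quad\text{unless } S=A_n\text{ with }n\ge d^{2/3}. \tag{8}$$

Call $\Gamma\le O(d)$ *primitive* if it permutes the summands of no nontrivial orthogonal decomposition. The next lemma is a real version of [9, Prop. 4.2] and follows the method of Collins [19].

**Lemma 1.** *Let $\Gamma\le O(d)$ be finite and primitive, with $d$ large. Either $\Gamma$ has an abelian subgroup of index at most $\exp(d^{3/4})$, or $\mathbb R^d=\mathrm{Std}_n\otimes\mathbb R^u$ with $u<n$ and $A_n\otimes1\le\Gamma\le S_n\otimes O(u)$.*

*Proof.* By primitivity, each normal subgroup has only one real isotypic component. Let $A$ be a maximal abelian normal subgroup. It is then cyclic, and a generator has only the eigenvalues $\zeta^{\pm1}$ for one root of unity $\zeta$. Its centralizer $C$ therefore has index at most $2$. By maximality, every abelian normal subgroup of $\Gamma$ that lies in $C$ lies in $A$.

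It follows that the Fitting subgroup $F$ of $C$ has center $A$. It also has class at most $2$. Otherwise the penultimate nontrivial term of its lower central series would be abelian but not central.

Let $E_1,\dots,E_b$ be the components of $C$, with simple quotients $S_i$. The generalized Fitting subgroup $F^*=FE_1\cdots E_b$ is a central product that contains its own centralizer in $C$. That centralizer is therefore $A$. Since $F^*$ acts isotypically, it has a faithful complex irreducible representation of degree at most $d$. This is a tensor product of faithful irreducible representations of $F$ and the $E_i$, of degrees $f$ and $e_i\ge2$. Hence $b\le\log_2d$ and $|F/A|=f^2\le d^2$.

The group $C/A$ acts faithfully on $F^*$ and fixes $A$ pointwise, so

$$|C/A|\le|\mathrm{Aut}(F/A)|\cdot|\mathrm{Hom}(F/A,A)|\cdot b!\prod_i|\mathrm{Aut}\,S_i|.$$

The first three factors are $\exp O(\log^2d)$. By (8), the first alternative holds unless some $S_i$ is $A_n$ with $n\ge d^{2/3}$.

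In that case (F2) gives $E_i=A_n$ and $e_i=n-1$. Since $(n-1)^2>d$, no other component is isomorphic to $E_i$. So $E_i$ is normal in $\Gamma$ and acts isotypically. The second alternative follows because $\mathrm{Std}_n$ is absolutely irreducible and $\mathrm{Aut}\,A_n=S_n$. ∎

**Lemma 2.** *Let a permutation group $\Gamma$ of large degree $n$ have a transitive normal subgroup $T\cong S^b$, with $S$ simple. Either $|\Gamma|\le\exp(n^{3/4})$ or $T=A_n$.*

*Proof.* The centralizer of a transitive group has order at most $n$, so $|\Gamma|\le n|\mathrm{Aut}\,T|$. If $S$ is abelian, then $|T|=n$ and we are done.

Otherwise, choose a minimal family of factors whose product is transitive. When they are added one at a time, each at least doubles the orbit size. The remaining factors centralize a transitive group, so their product has order at most $n$. Thus $b\le2\log_2n$.

Since $|\mathrm{Aut}\,T|=b!\,|\mathrm{Aut}\,S|^b$, (8) gives the first alternative unless $S=A_m$ with $m\ge n^{2/3}$. In that case each chosen factor multiplies the orbit size by at least $m$, so only one is chosen. There are no other factors, because $|S|>n$. Finally, $m=n$ by (F2). ∎

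### 2) Weighted permutation actions

For a finite $G$-set $\Omega$ and $x\ge1$, define

$$\mathcal Z(\Omega,x)=\mathbb E_g\,x^{\mathrm{fix}_\Omega(g)}=\sum_jo_j\frac{(x-1)^j}{j!},$$

where $o_j$ counts the orbits on $j$-tuples of distinct points. Enlarging the group can only decrease this quantity.

Let $\Omega\to\Delta$ be an equivariant map onto a transitive $G$-set. Let $B$ be a fiber, acted on by its stabilizer. Embedding the action in the corresponding wreath product, where equality holds (cf. [11]), gives

$$\mathcal Z(\Omega,x)\ge\mathcal Z\big(\Delta,\mathcal Z(B,x)\big). \tag{9}$$

A *weighted set* is a transitive $G$-set $\Omega$ together with numbers $x\ge1+t^2$ and $s_0\ge2$. A *block* is a nonempty subset whose distinct translates are disjoint, and $\Omega/A$ denotes the set of translates of a block $A$. Put

$$s(A)=s_0|A|,\qquad z(A)=\mathcal Z(A,x),\qquad\delta(A)=\log^*s(A)-\log^*z(A).$$

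For blocks $A\subseteq A'$, comparison with a symmetric group in (9) gives

$$z(A')\ge\sum_{j\le|A'|/|A|}\frac{(z(A)-1)^j}{j!}\ge z(A). \tag{10}$$

Call a chain of blocks $A_0\subseteq\dots\subseteq A_L=\Omega$ *slow* if $s(A_{j+1})\le\exp(s(A_j)^5)$ for all $j$.

**Lemma 3.** *A slow chain satisfies $\delta(\Omega)\le\max\{\delta(A_0),0\}+O(1)$.*

*Proof.* Keep $A_0$, and after each kept block $A$ keep the first $A'$ with $s(A')\ge s(A)^3$. Consecutive kept blocks satisfy

$$s(A')\le\exp(s(A)^{15}),\qquad |A'|/|A|\ge2s(A).$$

Each step raises $\delta$ by at most $O(1)$. So does passing from the last kept block to $\Omega$.

Start at the last kept block with $z\ge s$, where $\delta\le0$, or at $A_0$ if there is none. By (10), every step raises $z$ by at least $t^4/2$. After $O(1)$ steps, all remaining kept blocks thus have $256\le z<s$. For these, (10) and Markov's inequality for a Poisson variable give

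$$z(A')\ge\tfrac12e^{z(A)-1}\ge\exp\sqrt{z(A)}.$$

Now apply (2) to both $s$ and $z$. ∎

Call a block an $a\times b$ *grid* if its stabilizer preserves two partitions of it, into $a$ and $b$ parts, and every part of one meets every part of the other.

**Lemma 4.** *If $A$ is an $a\times b$ grid, then $\min\{a,b\}\preceq z(A)$.*

*Proof.* Let $m=\min\{a,b\}$. Apply (9) to the set of $ab$ cells, and enlarge the group acting on them to $S_a\times S_b$. A uniform permutation of at least $m$ points fixes at least $m$ of them with probability at least $1/(3(m+1)!)$. Therefore

$$z(A)\ge\frac{(1+t^2)^{m^2}}{9\,((m+1)!)^2},$$

which exceeds $m$ for large $m$. ∎

**Lemma 5.** *Let $\mathbb R^D=\bigoplus_aV_a$ be an orthogonal decomposition into irreducible representations. There are weighted sets $\Omega_a$, with parameters $x_a$ and $s_{0,a}\ge R$, such that $s(\Omega_a)\ge R\dim V_a$ and*

$$M_G(t)\ge\mathbb E_g\prod_ax_a^{\mathrm{fix}_{\Omega_a}(g)}. \tag{11}$$

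*Each $\Omega_a$ has one of the following properties:*

*(i) a singleton has $\delta\le\log^*R+O(1)$;*

*(ii) some minimal non-singleton block $A$ has $s(A)>\exp(s_{0,a}^{10})$.*

*Proof.* For each $a$, we find a graded space $\mathcal P_a$ containing $1$, whose Hilbert series equals $x_a$ at $t$. We embed $\mathcal P_a^{\otimes\Omega_a}$ in the polynomials on $V_a$ so that $G$ permutes the tensor factors. On the product of these spaces, the graded trace of $g$ has one factor for each cycle. The factor is $x_a$ for a fixed point and at least $1$ otherwise. Averaging over $g$ gives (11).

Fix $a$. Choose an orthogonal decomposition of $V_a$ that is permuted by $G$ and has as many summands as possible. The action on the summands is transitive. The stabilizer of a summand induces a primitive group $\Gamma\le O(d)$ on it.

Our default choice takes $\Omega_a$ to be the set of summands, $\mathcal P_a$ the invariants of $\Gamma$, and $s_{0,a}=Rd$. Then $x_a=M_\Gamma(t)$.

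The terms in (3) are positive, so $M_\Gamma\ge M_H/[\Gamma:H]$ for every subgroup $H$. If $d$ is bounded, or if the first alternative of Lemma 1 holds, this and (4) give $d\preceq M_\Gamma(t)$. Property (i) follows.

In the second alternative, view vectors as $(n-1)\times u$ matrices $\Xi$. Since $u\le n-1$, the $u(u+1)/2$ entries of $\Xi^{\mathsf T}\Xi$ are algebraically independent quadratics. The group $\Gamma$ acts on them through a finite subgroup of $O(u)$. For $u\ge71$, (F3) and (4) give

$$M_\Gamma(t)\ge\frac{(1-t^4)^{-u(u+1)/4}}{(u+1)!}.$$

Thus $u\preceq M_\Gamma(t)$. If $n\le\exp((Ru)^{10})$, then $Rd\preceq Ru$, and the default choice again satisfies (i).

Finally, suppose that $n>\exp((Ru)^{10})$. Write vectors as $(\xi_1,\dots,\xi_n)$, with $\xi_i\in\mathbb R^u$ and $\sum_i\xi_i=0$. Put $q_i=|\xi_i|^2$.

The square-free monomials in the $q_i$ are linearly independent. To see this, restrict a relation to one coordinate of $\mathbb R^u$. It gives a nonzero polynomial of degree at most $2n$, even in each variable, that vanishes on $\sum_i\xi_i=0$. It then vanishes on all $2^{n-1}$ hyperplanes $\sum_i\pm\xi_i=0$, which is impossible for $n\ge5$.

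In this case let $\Omega_a$ consist of all $G$-translates of the $q_i$. Take $\mathcal P_a=\mathrm{span}\{1,q_1\}$, $x_a=1+t^2$ and $s_{0,a}=Ru$. Then $u|\Omega_a|\ge\dim V_a$, and the block $\{q_1,\dots,q_n\}$ satisfies (ii). ∎

### 3) Large jumps

**Lemma 6.** *Let $\Omega$ be one of the weighted sets of Lemma 5. Either*

$$\delta(\Omega)\le\log^*R+O(1), \tag{12}$$

*or $G$ has a chief factor $T\cong A_n^r$, with $n\ge e^R$, and there is a block $A$ with the following properties:*

- *$\Omega/A$ is isomorphic, as a $G$-set, to the set of simple factors of $T$;*
- *$s(A)\le n\sqrt{\log n}$;*
- *a slow chain starts at $A$.*

*Proof.* Fix $\omega\in\Omega$ and put $B_0=\{\omega\}$. Let $H_i$ be the kernel of $G$ on $\Omega/B_i$. If $B_i\ne\Omega$, choose a minimal normal subgroup $T_i$ of $G/H_i$, and let $B_{i+1}$ be the union of the $T_i$-orbit of $B_i$. By induction, $B_i=H_i\omega$. Put $n_i=|B_{i+1}|/|B_i|$.

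Call $i$ a *jump* if $n_i>\exp(s(B_i)^4)$. Let $p$ be the least index such that no $i\ge p$ is a jump. The chain $(B_j)_{j\ge p}$ is slow.

More generally, let $A\supseteq B_p$ be any block. The sets $H_jA$, $j\ge p$, are blocks containing $B_j$, and $|H_{j+1}A|\le n_j|H_jA|$. They therefore form a slow chain starting at $A$. Call a block $A\supseteq B_p$ *rich* if $s(A)\preceq z(A)$. By Lemma 3, a rich block implies (12).

*Claim.* Let $A\supseteq B_p$ be a block, and let $s(B_p)\le\Lambda<s(A)$. Either there is a rich block, or there is a block $A'$ with

$$B_p\subseteq A'\subseteq A,\qquad \Lambda<s(A')\le\exp(\Lambda^{10}).$$

To prove this, choose $j\ge p$ with $s(A\cap B_j)\le\Lambda<s(A\cap B_{j+1})$. Put $A'=A\cap B_{j+1}$ and $S=s(A')$. We may assume that $S>\exp(\Lambda^{10})$.

Slowness gives $S\le\exp(s(B_j)^5)$. Hence the least $l$ with $s(B_l)\ge(\log S)^{1/5}$ satisfies $p<l\le j$. Slowness at $l-1$ gives $s(B_l)<S$.

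The block $H_lA'$ is a grid, partitioned into translates of $B_l$ and into translates of $A'$. The two partitions have $|A'|/|A'\cap B_l|$ and $|B_l|/|A'\cap B_l|$ parts. Since $s(A'\cap B_l)\le\Lambda$, both numbers are at least

$$s(B_l)/\Lambda\ge(\log S)^{1/10}.$$

Also $s(H_lA')\le S^2$. By Lemma 4 this block is rich, which proves the claim.

*The case $p=0$.* Under (i), Lemma 3 gives (12) directly. Under (ii), apply the claim with $\Lambda=s_0$ to the translate of the minimal block that contains $\omega$. Minimality excludes the second outcome, so there is a rich block.

*The case $p\ge1$.* Put $n=n_{p-1}$ and $T=T_{p-1}$. Since $p-1$ is a jump,

$$R\le s(B_{p-1})\le(\log n)^{1/4},\qquad s(B_p)\le n^2 .$$

Apply Lemma 2 to the group induced on the $n$ translates of $B_{p-1}$ inside $B_p$. If its order is at most $\exp(n^{3/4})$, then (9) and the contribution of the identity give $z(B_p)\ge(1+t^2)^n\exp(-n^{3/4})$. So $B_p$ is rich.

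Otherwise $T\cong A_n^r$. On each $T$-orbit in $\Omega/B_{p-1}$, exactly one simple factor acts nontrivially, and it acts naturally. Map each point of $\Omega$ to the factor that moves its translate of $B_{p-1}$. This map is equivariant and onto. Let $A$ be the fiber containing $\omega$, and put $\ell=|A|/|B_p|$.

Every block $A'$ between $B_p$ and $A$ is a grid with $|A'|/|B_p|$ rows and $n$ columns. Its rows are the translates of $B_p$. A column consists of the translates of $B_{p-1}$ that have the same stabilizer in the simple factor.

Suppose that $\ell>(\log n)^{1/4}$, and apply the claim with $\Lambda=s(B_p)(\log n)^{1/4}\le n^3$. We obtain either a rich block, or a grid $A'$ with more than $(\log n)^{1/4}$ rows and $s(A')\le\exp(n^{30})$. Such a grid is itself rich, by Lemma 4.

The only remaining possibility is $\ell\le(\log n)^{1/4}$. Then $s(A)=\ell n\,s(B_{p-1})\le n\sqrt{\log n}$, as required. ∎

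### 4) Using the order of the group

If there are at least $\sqrt D$ summands $V_a$, then (4) proves the theorem. Otherwise, call a summand *large* if its dimension is at least $\sqrt D/2$. The large summands have total dimension at least $D/2$, and each satisfies $D\preceq s(\Omega_a)$.

By (11), $M_G(t)\ge z(\Omega_a)$ for every $a$. So we are done if (12) holds for a large summand.

Otherwise, Lemma 6 assigns to every large summand a chief factor $T\cong A_n^r$ with

$$R\dim V_a\le s(\Omega_a)\le rn\sqrt{\log n}.$$

Sort the large summands into classes by the $G$-isomorphism type of this factor. By the Jordan–Hölder theorem for chief series,

$$\sum_{\text{classes}}\log|T|\le\log|G|\le RD\le2R\sum_{a\text{ large}}\dim V_a .$$

Some class $\mathcal A$ therefore satisfies $r\log(n!/2)\le2|\mathcal A|\,rn\sqrt{\log n}$. As $n$ is large, this gives $|\mathcal A|\ge\frac14\sqrt{\log n}$.

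All the sets $\Omega_a$, $a\in\mathcal A$, map onto the same $G$-set $\Delta$ of simple factors. A fiber of their disjoint union has at least $|\mathcal A|$ orbits under its stabilizer. By (11) and (9),

$$M_G(t)\ge\mathcal Z\Big(\bigsqcup_{a\in\mathcal A}\Omega_a,\ 1+t^2\Big)\ge\mathcal Z\big(\Delta,\ 1+t^2|\mathcal A|\big).$$

Fix $a\in\mathcal A$, and let $A$ be its block from Lemma 6. Make $\Delta=\Omega_a/A$ a weighted set with $s_0=s(A)$ and $x=1+t^2|\mathcal A|$. Then $s_0\preceq n\preceq x$, so a singleton has $\delta\le O(1)$.

The slow chain starting at $A$ becomes a slow chain in $\Delta$ starting at a singleton. Lemma 3 now gives

$$D\preceq s(\Omega_a)\preceq\mathcal Z(\Delta,x)\le M_G(t).$$

This proves Theorem 2. ∎

## Appendix C: Proof of Theorem 3

The lower bound follows from Theorems 1 and 2, since $NR\le DR$ and $D\ge N$.

For the upper bound, put $t=\rho_{\max}^2$. If $R$ is below a fixed constant, take the trivial group. Its Molien series is $(1-t)^{-D}$, so Theorem 1 gives $\log^*K_\varepsilon\le\log^*N+O(1)$.

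For larger $R$, define

$$m_0=1,\qquad n_0=\lceil R\rceil,\qquad m_{i+1}=m_in_i,\qquad n_i=\lceil e^{\sqrt{m_i}}\rceil\quad(i\ge1).$$

Let $W_0$ be the trivial group on $\mathbb R$, and let $W_{i+1}=W_i\wr S_{n_i}\le O(m_{i+1})$. Choose $L$ with $m_L\le D<m_{L+1}$. Write $D=\sum_{i\le L}c_im_i$ with $0\le c_i<n_i$, and set

$$G=\prod_{i\le L}W_i\wr S_{c_i}\le O(D).$$

The permutations at level $i$ contribute at most $(D/m_i)\log n_i$ to $\log|G|$. Since $m_i\ge2^i$,

$$\log|G|\le D\Big(\log\lceil R\rceil+\sum_{i\ge1}\frac2{\sqrt{m_i}}\Big)\le NR$$

once $R$ exceeds a constant that depends on $k$.

If $L\ge1$, apply the second part of (2) to $m_1,\dots,m_L$. In all cases we obtain

$$L\le\max\{\log^*N-\log^*R,\,0\}+O(1).$$

Put $\mu_0=1/(1-t)$ and $\mu_{i+1}=\exp(\mu_i^2)$. By (5) and induction, $M_{W_i\wr S_c}(t)\le\mu_{i+1}$ for every $c$. Hence $M_G(t)\le\mu_{L+1}^{L+1}$, and the first part of (2) gives $\log^*M_G(t)\le L+O(1)$. Theorem 1 finishes the proof. ∎

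## Appendix D: Proof of Theorem 4

*Converse.* Fix $\beta>0$. With probability tending to $1$, the channel noise lies in a typical set of volume at most $e^{N(h(\mathbf X|\mathbf Y)+\beta)}$. The output then lies in a union of $K|G|$ translates of this set. If the error vanishes, this union has $\gamma$-probability tending to $1$, so its volume is eventually at least $\frac12e^{N(h(\mathbf X)-\beta)}$. Thus $R_Y+R_G\ge I_0-2\beta$.

*Achievability.* The trivial group achieves $(I_0,0)$ by soft covering [5]. By time sharing, it remains to achieve $(0,I_0)$. Put

$$m=\Big\lfloor\frac{\log N-2\log\log N}{I_0}\Big\rfloor,\qquad n=\lfloor N/m\rfloor .$$

Let $G=S_n$ permute $n$ time blocks of length $m$ and fix the remaining slots. Then $\log|G|\le NI_0+o(N)$, and $\log n\ge mI_0$ for large $N$. This is the scale at which Gaussian databases cease to be alignable [20].

Let $Y\sim\gamma$ have blocks $Y_1,\dots,Y_n$, and let $\pi$ be uniform in $G$. Let $X$ be the output for the permuted input, so that its block $X_j$ is generated from $Y_{\pi(j)}$. We first show that $I(Y;X)=o(N)$.

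Let $i_m$ be the information density of $m$ uses of (1). Jensen's inequality, applied to the blocks other than $Y_{\pi(1)}$, gives

$$\begin{aligned}
I(Y;X_1)&=\mathbb E\log\Big(\frac1n\sum_je^{i_m(Y_j;X_1)}\Big)\\
&\le\log2+\mathbb E\big(i_m(Y_{\pi(1)};X_1)-\log n\big)^+=O(\sqrt m).
\end{aligned}$$

The last step holds because this information density has mean $mI_0\le\log n$ and variance $O(m)$. Next,

$$H(\pi|X,Y)\le nH(\pi(1)|X_1,Y)=n\big(\log n-mI_0+I(Y;X_1)\big).$$

Since $I(Y,\pi;X)=NI_0$ and $\log n!\ge n\log n-n$,

$$\begin{aligned}
I(Y;X)&=NI_0-\log n!+H(\pi|X,Y)\\
&\le mI_0+n+nI(Y;X_1)=O\big(N/\sqrt{\log N}\big).
\end{aligned}$$

Let $\iota$ be the information density of $(Y,X)$. The one-shot soft covering bound [5, Sec. VII] states that, for every $a$, a codebook of $K$ independent codewords drawn from $\gamma$ has expected error at most

$$\Pr[\iota>a]+\tfrac12\sqrt{e^a/K}.$$

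Take $a=N/(\log N)^{1/4}$ and $K=\lceil e^{2a}\rceil$. Since $\mathbb E\,\iota^+\le I(Y;X)+1$, both terms tend to zero, while $\log K=o(N)$. ∎
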